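# SHARP STEP-SIZE CONDITIONS FOR AN INEXACT VISCOSITY METHOD FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact viscosity projection algorithm of Thanh and Anh allows its step sizes $\lambda_k$ to vanish. We study how small they may be, relative to the viscosity weights $\beta_k$, for Lipschitz, sequentially weakly continuous, pseudomonotone problems. Unless $\sum_{k<n}\beta_k=o(\sum_{k<n}\lambda_k^2)$, the algorithm fails from almost every starting point on a rational problem in the plane, even with exact projections and no inertia. If $\beta_k/\lambda_k^2$ has a limit, the algorithm converges strongly on the whole class exactly when that limit is zero. For general parameter sequences, we find a necessary and sufficient condition in finite dimensions when the inertial term may be any error of size $o(\beta_k)$. This condition is not sufficient in infinite dimensions.

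**Keywords.** Inexact projection; Pseudomonotone operator; Vanishing step sizes; Variational inequalities; Viscosity method.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 90C33.

## 1. INTRODUCTION

Let $D$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $F:\mathbb H\to\mathbb H$. We consider the variational inequality problem
$$\text{Find } x^*\in D \text{ such that } \langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in D,$$
with solution set $S$. Given a contraction $f$, a viscosity method seeks the solution $p=P_Sf(p)$, where $P_S$ is the metric projection.

Thanh and Anh [12] combine Tseng's step [13] with inertia, viscosity and a feasible inexact projection (see also [5]). Their Theorem 3.1 asserts strong convergence to $p$ for pseudomonotone $F$. Its hypotheses put no lower bound on the steps $\lambda_k$, and their experiments use steps of order $1/k$. However, the proof of their Lemma 3.3 divides by $\lambda_k$, so some further condition is needed.

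For monotone problems, small steps are well understood. The iterative regularization of Bakushinskii and Polyak [1] and Bruck [3] works with slowly varying weights $\beta_k$ in the range $\lambda_k^2\ll\beta_k\ll\lambda_k$. Cominetti, Peypouquet and Sorin [4] prove convergence of the corresponding flow when the regularization parameter vanishes, is nonintegrable and has bounded variation. They also show that an irregular parameter can resonate with a rotation. Scale conditions for viscosity iterations with vanishing resolvent parameters, including a quadratic scale for a skew equilibrium problem, appear in [10]. For pseudomonotone problems in finite dimensions, the Tikhonov regularized solutions still converge [11], which might suggest that the monotone parameter range carries over.

This leads to the question: *For which steps and weights does the algorithm converge on all pseudomonotone problems?*

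Under the assumptions of Section 3, we prove the following.

- Convergence requires $\sum_{k<n}\beta_k=o(\sum_{k<n}\lambda_k^2)$, however regular the parameters are. Suitable weights exist if and only if $\sum\lambda_k^2=\infty$. Thus [12, Theorem 3.1] is false as stated, and no choice of weights repairs it for the steps used in its experiments.
- If $\beta_k/\lambda_k^2$ has a limit, the exact condition is $\beta_k=o(\lambda_k^2)$. This excludes the whole classical range above.
- In finite dimensions, with arbitrary errors of size $o(\beta_k)$ in place of inertia, we obtain an exact criterion without any regularity assumption. Three explicit planar problems decide it.
- That criterion is not sufficient in infinite dimensions, even without errors.

The sufficiency of $\beta_k=o(\lambda_k^2)$ follows by a standard argument (compare [9, 10, 12]). The new results are the lower bounds and the exact criterion. The planar lower bounds use a weighted area, an idea borrowed from Dulac's criterion and Rantzer's density functions [8]. We choose $F$ so that the viscosity step expands this area at order $\beta_k$, while Tseng's step contracts it only at order $\lambda_k^2$.

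The paper is organized as follows:

- Section 2 collects definitions and known lemmas;
- Section 3 proves the sufficient and the necessary conditions;
- Section 4 gives examples, including the infinite-dimensional one.

## 2. PRELIMINARIES

A mapping $F$ is *pseudomonotone* on $D$ if
$$\langle Fx,y-x\rangle\ge0\ \Rightarrow\ \langle Fy,y-x\rangle\ge0,\quad\forall x,y\in D.$$
If $F$ is also continuous, then $S$ is closed and convex. The *inexact projection* of $u$ relative to $w$, with tolerance $\varepsilon\ge0$, is the set
$$P_D^{\varepsilon,w}(u)=\{y\in D:\langle u-y,x-y\rangle\le\varepsilon\|y-w\|^2,\ \forall x\in D\}.$$
It contains $P_Du$, and it equals $\{u\}$ when $D=\mathbb H$.

**Lemma 2.1** [14, Lemma 2.5]. *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\theta_k)a_k+\theta_k\gamma_k$, where $\theta_k\in(0,1)$, $\sum\theta_k=\infty$ and $\limsup\gamma_k\le0$. Then $a_k\to0$.*

**Lemma 2.2** (Brunn–Minkowski inequality [6]). *Let $R\subset\mathbb R^2$ be nonempty and compact, let $\mathbb B$ be the closed unit disc, and let $s\ge0$. Then $\operatorname{area}(R+s\mathbb B)^{1/2}\ge\operatorname{area}(R)^{1/2}+s\sqrt\pi$.*

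**Lemma 2.3** (Wiener's lemma [7]). *If $\nu$ is a finite complex measure on $\mathbb R$ without atoms, then $\frac1T\int_0^T|\int e^{i\tau s}d\nu(s)|^2d\tau\to0$ as $T\to\infty$.*

The letter $C$ denotes constants that do not depend on the iteration index.

## 3. THE ALGORITHM AND ITS CONVERGENCE

Fix $L>0$. A *problem* consists of data $(\mathbb H,D,F,f)$ such that:

- $(C_1)$ $D$ is nonempty, closed and convex, and $f:\mathbb H\to\mathbb H$ is a contraction with constant $\delta\in[0,1)$;
- $(C_2)$ $F$ is $L$-Lipschitz on $\mathbb H$, and pseudomonotone and sequentially weakly continuous on $D$;
- $(C_3)$ $S\neq\emptyset$.

A *schedule* is a sequence $(\lambda_k,\beta_k)_{k\ge0}$ with
$$\lambda_k>0,\quad\sup_k\lambda_kL<1,\quad\beta_k\in(0,1),\quad\beta_k\to0,\quad\sum_k\beta_k=\infty.$$
The tolerances $\varepsilon_k\ge0$ satisfy $1-2\varepsilon_k-\lambda_k^2L^2\ge b$ for some $b>0$. These are the parameter conditions of [12].

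**Algorithm 3.1.** Choose $x^0\in\mathbb H$. For $k=0,1,\dots$:

*Step 1.* Put $w^k=x^k+e^k$, where $\|e^k\|=o(\beta_k)$, and choose $y^k\in P_D^{\varepsilon_k,w^k}(w^k-\lambda_kFw^k)$.

*Step 2.* Put $z^k=y^k-\lambda_k(Fy^k-Fw^k)$ and $x^{k+1}=\beta_kf(x^k)+(1-\beta_k)z^k$.

Any sequence produced in this way is a *run*. A run is *plain* if $e^k=0$ and all projections are exact.

**Remark 3.1.** The algorithm of [12] has $e^k=\alpha_k(x^k-x^{k-1})$, and its condition on inertia is precisely $\|e^k\|=o(\beta_k)$. It includes the plain runs. We omit its stopping test $y^k=w^k$.

For a finite interval $I$ of indices, write
$$B(I)=\sum_{k\in I}\beta_k,\qquad Q(I)=\sum_{k\in I}\lambda_k^2.$$
We compare three conditions on a schedule:

- $(R_1)$ $\beta_k/\lambda_k^2\to0$;
- $(R_2)$ $B(I_n)\to0$ whenever $\min I_n\to\infty$ and $\sup_nQ(I_n)<\infty$;
- $(R_3)$ $B([0,n))/Q([0,n))\to0$.

Clearly $(R_1)$ implies $(R_2)$, and $(R_2)$ forces $\sum\lambda_k^2=\infty$. Cutting the indices into consecutive intervals with $1\le Q\le1+L^{-2}$ then shows that $(R_2)$ implies $(R_3)$.

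Put $d_k=\|y^k-w^k\|$. The first estimate below is essentially [12, Lemma 3.1].

**Lemma 3.1.** *Every run is bounded, and $\|z^k-q\|\le\|w^k-q\|$ for $q\in S$. Moreover, uniformly for $q$ in bounded subsets of $D$,*
$$\begin{aligned}\|x^{k+1}-q\|^2\le{}&(1-2(1-\delta)\beta_k)\|x^k-q\|^2-\tfrac b2d_k^2\\&+2\langle\beta_k(f(q)-q)-\lambda_kFy^k,\,y^k-q\rangle+o(\beta_k).\end{aligned}\tag{3.1}$$

*Proof.* The definition of $y^k$ says that
$$\langle w^k-z^k,q-y^k\rangle\le\lambda_k\langle Fy^k,q-y^k\rangle+\varepsilon_kd_k^2,\quad\forall q\in D.\tag{3.2}$$
Since $\|z^k-y^k\|\le\lambda_kLd_k$, we obtain
$$\begin{aligned}\|z^k-q\|^2&=\|w^k-q\|^2-d_k^2+\|z^k-y^k\|^2+2\langle w^k-z^k,q-y^k\rangle\\&\le\|w^k-q\|^2-bd_k^2-2\lambda_k\langle Fy^k,y^k-q\rangle.\end{aligned}\tag{3.3}$$
For $q\in S$, the last inner product is nonnegative by pseudomonotonicity. Hence
$$\|x^{k+1}-p\|\le(1-(1-\delta)\beta_k)\|x^k-p\|+C\beta_k.$$
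So $\{x^k\}$ is bounded, and by (3.3) so are $\{y^k\}$ and $\{z^k\}$. Next,
$$\|x^{k+1}-q\|^2=\|z^k-q\|^2+2\beta_k\langle f(x^k)-z^k,z^k-q\rangle+O(\beta_k^2),$$
$$\langle f(x^k)-x^k,x^k-q\rangle\le-(1-\delta)\|x^k-q\|^2+\langle f(q)-q,x^k-q\rangle.$$
The points $x^k,y^k,z^k$ lie within $2d_k+\|e^k\|$ of one another. Exchanging them in the terms multiplied by $\beta_k$ costs at most $C\beta_kd_k+o(\beta_k)\le\frac b2d_k^2+o(\beta_k)$. Together with (3.3) and $\|w^k-q\|^2=\|x^k-q\|^2+o(\beta_k)$, this gives (3.1). □

**Lemma 3.2.** *If $d_k/\lambda_k\to0$ and $y^k\rightharpoonup\bar y$ along some sequence of indices, then $\bar y\in S$.*

*Proof.* We have $\bar y\in D$. Suppose that $\gamma=\langle F\bar y,\bar y-x\rangle>0$ for some $x\in D$. By (3.2), $\langle Fy^k,x-y^k\rangle\ge-Cd_k/\lambda_k$. For $x_t=\bar y+t(x-\bar y)$ with $0<t<1$, weak continuity therefore gives
$$\liminf\langle Fy^k,x_t-y^k\rangle\ge(1-t)\gamma>0$$
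along the given indices. By pseudomonotonicity, $\langle Fx_t,x_t-y^k\rangle\ge0$ eventually, so $\langle Fx_t,x-\bar y\rangle\ge0$. Letting $t\to0$ yields $\gamma\le0$, a contradiction. □

**Theorem 3.1.** *Suppose that $(R_1)$ holds, or that $(R_2)$ holds and $\dim\mathbb H<\infty$. Then every run converges strongly to $p$.*

*Proof.* Put $v=f(p)-p$, so that $\langle v,q-p\rangle\le0$ for $q\in S$. By (3.1) with $q=p$ and Lemma 2.1, it suffices to prove $\limsup\gamma_k\le0$, where
$$\gamma_k=2\langle v,y^k-p\rangle-\frac{b\,d_k^2}{2\beta_k}.$$

*Case 1: $(R_1)$ holds.* Suppose that $\gamma_k\ge\gamma>0$ along a subsequence. Along it, $d_k^2=O(\beta_k)=o(\lambda_k^2)$. By Lemma 3.2, a weak cluster point $\bar y$ of this subsequence lies in $S$. But $2\langle v,\bar y-p\rangle\ge\gamma$, a contradiction.

*Case 2: $(R_2)$ holds and $\dim\mathbb H<\infty$.* Summing (3.1) with $q=p$ gives $\sum_{j\in I}d_j^2\le C(1+B(I))$ for every interval $I$.

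Fix $N>0$. For large $k$, let $I_k$ be the shortest interval ending at $k$ with $Q(I_k)\ge N$. Then $Q(I_k)\le N+L^{-2}$ and $\min I_k\to\infty$, so $B(I_k)\to0$. Thus, for large $k$, some $j\in I_k$ has $d_j^2/\lambda_j^2\le2C/N$. Letting $N$ grow slowly with $k$, we obtain indices $j(k)\le k$ with
$$j(k)\to\infty,\qquad B([j(k),k])\to0,\qquad d_{j(k)}/\lambda_{j(k)}\to0.$$
Lemma 3.2 and compactness give $\operatorname{dist}(y^{j(k)},S)\to0$, and hence $\operatorname{dist}(x^{j(k)},S)\to0$. Lemma 3.1 gives $\operatorname{dist}(x^{j+1},S)\le\operatorname{dist}(x^j,S)+C\beta_j$. Therefore $\operatorname{dist}(x^k,S)\to0$. Finally,
$$\gamma_k\le2\langle v,x^k-p\rangle+2\|v\|(d_k+\|e^k\|)-\frac{b\,d_k^2}{2\beta_k}\le2\langle v,x^k-p\rangle+O(\beta_k),$$
so $\limsup\gamma_k\le0$. □

We turn to the lower bounds. Take $\mathbb H=D=\mathbb C=\mathbb R^2$, a constant contraction $f\equiv u$ with $u>0$, and $\omega=L/12$. Define $F_j(x)=-i\omega x/\rho_j(x)$, where
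$$\rho_0(x)=1+\frac{\operatorname{Re}x}{1+|x|^2},\qquad\rho_1=1,\qquad\rho_2=\frac12,\qquad\rho_3(x)=1+\frac12\cos(\arg x),$$
and $\rho_3(0)=1$. For $F=F_j$, a run satisfies $x^{k+1}=\Phi_k(x^k+e^k)$, with
$$\Phi_k=A_k\circ E_{\lambda_k},\qquad E_\lambda(x)=x-\lambda F(x-\lambda Fx),\qquad A_k(z)=\beta_ku+(1-\beta_k)z.$$
Write $\rho=\rho_j$, and let $\mu$ be the measure with density $\rho$. For a bi-Lipschitz map $\Psi$ and a compact set $W$,
$$\mu(\Psi(W))=\int_WJ_\Psi\,d\mu,\qquad J_\Psi(x)=\frac{\rho(\Psi(x))}{\rho(x)}\,|\det\Psi'(x)|.$$

**Lemma 3.3.** *There is $C_0>0$ such that the following hold for $0\le\lambda\le1/L$.*

*(i) Each $F_j$ is pseudomonotone and $L/3$-Lipschitz, with $S=\{0\}$. The map $E_\lambda$ is a bi-Lipschitz bijection of $\mathbb C$.*

*(ii) $J_{E_\lambda}(x)\ge e^{-C_0\lambda^2}$ if $j=0$ and $|x|\le1$, or if $j=3$ and $x\neq0$.*

*(iii) Let $j=3$ and $x\ne0$. Put $\theta=\arg x$ and $\vartheta(x)=\theta+\frac12\sin\theta$, taken modulo $2\pi$. Then, uniformly in $x$,*
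$$|E_\lambda(x)|\ge e^{-C_0\lambda^2}|x|,\qquad\vartheta(E_\lambda(x))=\vartheta(x)+\omega\lambda+O(\lambda^2).\tag{3.4}$$
*Moreover,*
$$\cos\theta\ge\tfrac1{18}+\cos\vartheta-\tfrac1{18}\cos2\vartheta.\tag{3.5}$$

*Proof.* (i) Since $\langle ix,y-x\rangle=\langle iy,y-x\rangle$, the numbers $\langle Fx,y-x\rangle$ and $\langle Fy,y-x\rangle$ have the same sign. The only zero of $F$ is $0$.

Away from $0$ we have $\rho\ge\frac12$ and $|x||\nabla\rho(x)|\le\frac12$; for $j=0$, use $|\nabla\rho_0(x)|\le(1+|x|^2)^{-1}$. Hence $\|F'\|\le4\omega=L/3$ there, and $F$ is continuous at $0$. It follows that $E_\lambda-\mathrm{Id}$ is $4/9$-Lipschitz, which proves (i).

(ii) The function $\log J_{E_\lambda}(x)$ is smooth in $(\lambda,x)$, provided $x\ne0$ when $j=3$. At $\lambda=0$ it vanishes, and its derivative in $\lambda$ is
$$-\operatorname{div}(\rho F)/\rho=\operatorname{div}(i\omega x)/\rho=0.$$
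Apply Taylor's formula on the unit disc when $j=0$. When $j=3$, apply it on the unit circle and use positive homogeneity.

(iii) Along $\dot x=-F_3x$, the modulus is constant and $\dot\vartheta=\rho_3\dot\theta=\omega$. So (3.4) follows by the same Taylor argument.

For (3.5), we may assume $0\le\theta\le\pi$ by symmetry. The interval $[\theta,\vartheta]$ has length $\frac12\sin\theta$, so $\frac12\sin\theta\le\sin t\le\frac32\sin\theta$ on it. Hence
$$\cos\theta-\cos\vartheta=\int_\theta^\vartheta\sin t\,dt\ge\tfrac14\sin^2\theta\ge\tfrac19\sin^2\vartheta=\tfrac1{18}(1-\cos2\vartheta).\qquad□$$

**Theorem 3.2.** *Suppose that a schedule violates $(R_3)$. Let $F=F_0$ and $f\equiv u$, with $u$ sufficiently large. Then there is $r>0$ such that, for almost every $x^0\in\mathbb C$, the plain run satisfies $\limsup|x^k|\ge r$. In particular, it does not converge to the unique solution.*

*Proof.* There is $K$ such that $Q([0,n))\le KB([0,n))$ for infinitely many $n$. Let $u\ge4+C_0K$. Since $\nabla\log\rho_0(0)=(1,0)$,
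$$\frac{2\log(1-\beta)+\log\rho_0(z+\beta(u-z))-\log\rho_0(z)}{\beta}\to u-2\quad\text{as }(\beta,z)\to(0,0).$$
For $\beta=\beta_k$, the numerator is $\log J_{A_k}(z)$. By Lemma 3.3(ii), there are $r\in(0,1]$ and $k_0$ such that
$$\log J_{\Phi_k}(x)\ge(u-3)\beta_k-C_0\lambda_k^2,\quad\forall|x|\le r,\ k\ge k_0.\tag{3.6}$$

For $m\ge k_0$, let $W_m$ be the compact set of points $x^m$ whose plain iterates satisfy $|x^k|\le r$ for all $k\ge m$. The bi-Lipschitz map $\Phi_{n-1}\circ\dots\circ\Phi_m$ sends $W_m$ into $r\mathbb B$. Thus
$$\mu(W_m)\exp\big((u-3)B([m,n))-C_0Q([m,n))\big)\le\mu(r\mathbb B).$$
For infinitely many $n$, the exponent is at least $B([0,n))-(u-3)B([0,m))$, which tends to infinity. So $W_m$ is a null set.

Its preimage under $\Phi_{m-1}\circ\dots\circ\Phi_0$ is also null. Every $x^0$ outside the union of these preimages has $|x^k|>r$ infinitely often. □

The stopping test of [12] does not affect this conclusion. It is triggered only if some $x^k=0$, which happens for countably many $x^0$.

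**Corollary 3.1.** *Call a schedule valid if every run on every problem converges strongly to $p$.*

*(i) If $\beta_k/\lambda_k^2$ has a limit in $[0,\infty]$, the schedule is valid if and only if the limit is $0$.*

*(ii) Positive steps with $\sup\lambda_kL<1$ belong to some valid schedule if and only if $\sum\lambda_k^2=\infty$.*

*Both statements remain true if validity refers only to plain runs, or only to inertial runs as in [12].*

*Proof.* (i) A nonzero limit contradicts $(R_3)$. Apply Theorems 3.1 and 3.2.

(ii) If $\sum\lambda_k^2<\infty$, then $(R_3)$ fails for all weights. Otherwise take $\beta_k=\lambda_k^2/(1+Q([0,k]))$. These weights satisfy $(R_1)$, and their sum diverges by the Abel–Dini theorem. □

Thanh and Anh also ask for a method with one evaluation of $F$ per iteration. The simplest candidate omits Tseng's correction, as iterative regularization does in the monotone case. No schedule makes it work.

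**Corollary 3.2.** *For every schedule, the iteration $x^{k+1}=4\beta_k+(1-\beta_k)(x^k-\lambda_kF_0x^k)$ fails to converge to $0$ for almost every $x^0$.*

*Proof.* The map $\Psi_\lambda=\mathrm{Id}-\lambda F_0$ is a bi-Lipschitz bijection. As in Lemma 3.3(ii), $\log J_{\Psi_\lambda}(x)=\lambda^2g(\lambda,x)$ with $g$ continuous on $[0,1/L]\times\mathbb C$. Here $g(\lambda,0)=\lambda^{-2}\log(1+\omega^2\lambda^2)>0$ and $g(0,0)=\omega^2$. So $J_{\Psi_\lambda}\ge1$ near $0$, uniformly in $\lambda$. Hence (3.6) holds for this iteration with $u=4$ and $C_0=0$, and the rest of that proof applies. □

We now give the exact criterion for arbitrary schedules.

**Theorem 3.3.** *For any schedule, the following are equivalent, where runs may have arbitrary errors $\|e^k\|=o(\beta_k)$:*

*(a) condition $(R_2)$ holds;*

*(b) every run on every finite-dimensional problem converges to $p$;*

*(c) every run converges to $0$ for each of $F_1,F_2,F_3$, with $f\equiv1$.*

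*Proof.* Theorem 3.1 gives (a) ⇒ (b), and (b) ⇒ (c) is clear. Assume that (c) holds and (a) fails.

Since $\beta_k\to0$, there are $h,K>0$ and adjacent intervals $I'_n=[l_n,m_n)$ and $I''_n=[m_n,m'_n)$ such that
$$l_n\to\infty,\qquad B(I'_n)\to h,\qquad B(I''_n)\to h,\qquad Q(I'_n\cup I''_n)\le K.$$
Put $\kappa_k=(1-\beta_k)e^{-C_0\lambda_k^2}$ and $\Pi=e^{-2h-C_0K}$. For large $n$, the product of the $\kappa_k$ over any subinterval of $I'_n$ or $I''_n$ is at least $\Pi$.

We construct a run for $F_3$ in which small errors on $I'_n$ create a displacement, and the plain iteration on $I''_n$ amplifies it to a fixed size.

*Step 1: convergence for $F_1$ and $F_2$ excludes resonance.* Put $t_k=\lambda_0+\dots+\lambda_k$. For $j=1,2$, a plain run for $F_j$ satisfies
$$x^{k+1}=\beta_k+(1-\beta_k)(1+ij\omega\lambda_k-j^2\omega^2\lambda_k^2)x^k.$$
Therefore
$$e^{-ij\omega t_k}x^{k+1}-e^{-ij\omega t_{k-1}}x^k=\beta_ke^{-ij\omega t_k}+O\big((\beta_k+\lambda_k^2)|x^k|\big).$$
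Summing over subintervals $I\subset I''_n$, conjugating, and using $x^k\to0$, we get
$$\eta_n:=\max_{j=1,2}\ \max_{I\subset I''_n}\Big|\sum_{k\in I}\beta_ke^{ij\omega t_k}\Big|\to0.\tag{3.7}$$
From now on, $F=F_3$.

*Step 2: small errors create a displacement.* Fix $\tau>0$ and any value of $x^{l_n}$. For $l_n\le k\le m_n$, let $X_k$ be the compact set of values of $x^k$ reachable with errors $|e^j|\le\tau\beta_j$. Then $X_{k+1}=\Phi_k(X_k+\tau\beta_k\mathbb B)$.

Since $\frac12\le\rho_3\le\frac32$, Lemma 2.2 gives, for nonempty compact $X$,
$$\mu(X+s\mathbb B)\ge\mu(X)+s\sqrt{\pi\operatorname{area}(X)}+\frac{\pi s^2}2\ge\Big(\sqrt{\mu(X)}+\frac s2\Big)^2.$$
Adding a positive real number to a nonreal $z$ does not decrease $\cos(\arg z)$. Hence $J_{A_k}\ge(1-\beta_k)^2$, and so $J_{\Phi_k}\ge\kappa_k^2$, almost everywhere. It follows that
$$\sqrt{\mu(X_{k+1})}\ge\kappa_k\Big(\sqrt{\mu(X_k)}+\frac{\tau\beta_k}2\Big).$$
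Thus $\sqrt{\mu(X_{m_n})}\ge\Pi\tau B(I'_n)/2$. Now $\mu(r\mathbb B)=\pi r^2$ and $2\sqrt\pi<4$. So for all large $n$, whatever $x^{l_n}$ is, the errors can be chosen to make $|x^{m_n}|\ge\Pi\tau h/4$.

*Step 3: the displacement is amplified.* Fix $r>0$. We claim that, for all large $n$, the plain iteration on $I''_n$ satisfies
$$|x^{m_n}|\ge r\quad\Longrightarrow\quad|x^{m'_n}|\ge\Pi h/20.\tag{3.8}$$
Let $|x^{m_n}|\ge r$. Suppose inductively that $|x^k|\ge\Pi r/2$ for $m_n\le k<l$, where $m_n<l\le m'_n$. For these $k$, (3.4) gives $|z^k|\ge\Pi^2r/2$. Put $\theta_k=\arg z^k$ and $\vartheta_k=\vartheta(z^k)$. Taking the component of $x^{k+1}$ along $z^k$, we get
$$|x^{k+1}|\ge(1-\beta_k)|z^k|+\beta_k\cos\theta_k\ge\kappa_k|x^k|+\beta_k\cos\theta_k.$$
The weights $g_k=\prod_{k<j<l}\kappa_j$ are monotone in $k$ and lie in $[\Pi,1]$. Iterating the last inequality and using (3.5),
$$|x^l|\ge\Pi r+\frac\Pi{18}B([m_n,l))-\sum_{j=1}^2\Big|\sum_{k=m_n}^{l-1}g_k\beta_ke^{ij\vartheta_k}\Big|.\tag{3.9}$$

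Below, $C_r$ denotes constants that may depend on $r$, but not on $n$, $l$ or $x^{m_n}$. The map $A_k$ changes the argument of $z^k$ by at most $C_r\beta_k$. So (3.4) gives, for $m_n\le k<l-1$,
$$\big|e^{i(\vartheta_{k+1}-\omega t_{k+1})}-e^{i(\vartheta_k-\omega t_k)}\big|\le C_r(\beta_k+\lambda_{k+1}^2).$$
For $j=1,2$, the sequence $g_ke^{ij(\vartheta_k-\omega t_k)}$ therefore has total variation at most $C_r$ on $[m_n,l)$. By summation by parts and (3.7), the subtracted sum in (3.9) is at most $C_r\eta_n$. This is below $\Pi r/2$ for large $n$. Hence
$$|x^l|\ge\frac{\Pi r}2+\frac\Pi{18}B([m_n,l)).$$
This continues the induction, and $l=m'_n$ gives (3.8).

*Step 4: conclusion.* For $j=1,2,\dots$, choose $n_j$ so large that Steps 2 and 3 apply with $\tau=1/j$ and $r=\Pi h/(4j)$, and that $I'_{n_j}$ lies after all intervals chosen before. Use the errors of Step 2 on each $I'_{n_j}$, and zero errors elsewhere. Then $|e^k|=o(\beta_k)$, but $|x^k|\ge\Pi h/20$ infinitely often. This contradicts (c). □

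## 4. EXAMPLES

**Example 4.1 (power laws).** Let $\lambda_k=\lambda_0(k+1)^{-a}$ and $\beta_k=\beta_0(k+1)^{-c}$, where $\lambda_0L,\beta_0\in(0,1)$, $a\ge0$ and $0<c\le1$. By Corollary 3.1, this schedule is valid exactly when $c>2a$.

If $F$ is monotone on $\mathbb H$, then $a<c<1$ already suffices, by the classical argument of [1, 3]. Indeed, put $\tau_k=\beta_k/\lambda_k$, and let $q_k$ solve the variational inequality for $F+\tau_k(\mathrm{Id}-f(p))$ on $D$. By [2, Lemmas 2.2 and 2.3], $q_k\to p$ and
$$\|q_{k+1}-q_k\|\le\|q_k-f(p)\|\frac{|\tau_k-\tau_{k+1}|}{\tau_{k+1}}=O(1/k)=o(\beta_k).$$
Monotonicity gives $\lambda_k\langle Fy^k,y^k-q_k\rangle\ge\beta_k\langle f(p)-q_k,y^k-q_k\rangle$. So (3.1) with $q=q_k$ yields
$$\|x^{k+1}-q_{k+1}\|^2\le(1-2(1-\delta)\beta_k)\|x^k-q_k\|^2+o(\beta_k),$$
and $x^k\to p$ by Lemma 2.1. For instance, $a=1/2$ and $c=3/4$ work on every monotone problem and fail for $F_0$ with a suitable constant contraction.

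**Example 4.2 (occasional long steps).** Let $\beta_k=1/(k+2)$. Let $\lambda_k=1/(2L)$ at indices $k_1<k_2<\cdots$, and let the other steps be smaller and square summable. Then $(R_2)$ holds exactly when $k_{j+1}/k_j\to1$. So in finite dimensions, long steps at the perfect squares suffice, however small the other steps are. Long steps at the powers of two do not, since they violate even $(R_3)$.

Our last example shows that the restriction on the dimension in Theorem 3.3 is essential.

**Theorem 4.1.** *There are a problem in a separable Hilbert space and a schedule satisfying $(R_2)$ and $\lambda_k\to0$, for which a plain run does not converge even weakly to the unique solution.*

*Proof.* Let $\sigma$ be the law of $s=\sum_{j\ge1}\xi_j2^{-j^2}\in[0,1]$, where the $\xi_j$ are independent fair bits. This measure has no atoms. Regard $\mathbb H=L^2(\sigma;\mathbb C)$ as a real Hilbert space, and put
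$$(Gx)(s)=-is\,x(s),\qquad(U_\tau x)(s)=e^{i\tau s}x(s).$$
Let $\mathscr K$ be a compact, injective, complex-linear operator with $\|\mathscr K\|\le1$.

We use two properties of the isometries $U_\tau$. First, $2^{j^2}s$ is within $2^{-2j}$ of an integer, so $U_\tau\to\mathrm{Id}$ along $\tau=2\pi\,2^{j^2}$. Second, Lemma 2.3 and approximation of $\mathscr K$ by finite-rank operators give $\inf_{\tau>0}\|\mathscr KU_\tau x\|=0$ for every $x$.

Let $D$ be the closed ball of radius $2$ about $0$. Define
$$Fx=\tfrac L4\|\mathscr Kx\|\,Gx\quad(x\in D),\qquad Fx=F(P_Dx)\quad(x\notin D).$$
Then $F$ is $L$-Lipschitz, and it is sequentially weakly continuous on $D$. It is pseudomonotone on $D$ as in Lemma 3.3(i), since $G$ is skew and $\|\mathscr Kx\|>0$ for $x\neq0$. At a solution $x$, the vector $Fx$ is both a multiple of $x$ and orthogonal to $x$, so it vanishes. Since $G$ is injective, $S=\{0\}$.

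Let $u$ be the constant function $1$, and take $f\equiv u$ and $x^0=u$. By Lemma 3.1, a plain run stays in the unit ball. Hence the projections are inactive and $z^k=E_{\lambda_k}(x^k)$.

We build the schedule in stages $j=1,2,\dots$, so that stage $j$ starts at a point $x$ with $\|x-u\|\le\frac12-2^{-j}$. Put $\ell=1/(2jL)$, and let $M$ be the $j^2$-fold iterate of $E_\ell$. For all $y$,
$$\|E_\ell(y)-y\|\le2\ell\|Fy\|,\qquad\|F(E_\ell(y))\|\le2\|Fy\|.$$
Hence $\|M(y)-y\|\le C_j\|Fy\|$ for a constant $C_j$. By the two properties of $U_\tau$, we can choose $0<\tau<\tau'$ with
$$\|M(U_\tau x)-U_\tau x\|<2^{-j-3},\qquad\|U_{\tau'}x-x\|<2^{-j-3}.$$
Then $M(U_\tau x)\ne0$, and the point $x'=U_{\tau'-\tau}M(U_\tau x)$ satisfies $\|x'-x\|<2^{-j-2}$.

Started at a nonzero point $y$ of the unit ball, the flow of $-F$ traverses the whole orbit $\{U_ty:t\ge0\}$, because $\|\mathscr KU_ty\|$ is positive and continuous in $t$. Let $T_1$ be the time it takes from $x$ to $U_\tau x$, and $T_2$ the time from $M(U_\tau x)$ to $x'$. Stage $j$ consists, in this order, of:

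- $N$ steps of size $T_1/N$;
- $j^2$ steps of size $\ell$;
- $N$ steps of size $T_2/N$.

The map $E_\lambda$ is a consistent one-step method for the Lipschitz equation $\dot x=-Fx$. So for large $N$ all these steps are at most $\ell$, and with zero weights they end at distance less than $2^{-j-1}$ from $x$. By continuity, the last point $z^k$ of the stage keeps this property when the earlier steps receive sufficiently small positive weights, of total at most $2^{-j}$.

Give the last step the weight $1/(j+1)$. Averaging with $u$ does not increase the distance to $u$, so the next stage starts within $\frac12-2^{-j-1}$ of $u$, as required.

The result is a schedule with $\lambda_k\to0$. Stage $j$ has $Q\ge1/(4L^2)$ and $B\le2^{-j}+1/(j+1)$. An interval with bounded $Q$ meets boundedly many stages, so $(R_2)$ holds. Yet $\langle x^k,u\rangle\ge\frac12$ at the start of every stage. □

## 5. CONCLUSION

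For pseudomonotone problems, the viscosity weights must be compared with the squared step sizes. When $\beta_k/\lambda_k^2$ has a limit, the convergence assertion of [12] holds exactly when that limit is zero. In finite dimensions, $(R_2)$ is the exact condition for convergence under all errors of size $o(\beta_k)$.

Two cases remain open when the ratio oscillates. For plain or purely inertial runs in finite dimensions, we have shown only that $(R_2)$ is sufficient and $(R_3)$ is necessary. In infinite dimensions, $(R_1)$ is sufficient and $(R_2)$ is not, and we do not know the exact condition.
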